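# Large Deviations for a Kernel Test of Symmetry in $\mathbb{R}^d$: Signed Kernels, Alternatives and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $T_n=\sup_x|f_n(x)-f_n(-x)|$, where $f_n$ is a kernel estimator of a density $f$ on $\mathbb{R}^d$ whose bandwidth satisfies $a_n\to0$ and $na_n^d\to\infty$. The kernel may change sign, but has a regular integrable majorant. We find the large deviation rate of the upper tail of $T_n$ when the translates of the kernel form a Glivenko–Cantelli class and $\log n/(na_n^d)$ has a limit. The density may be any uniformly continuous one, symmetric or not. For even kernels it may also be any bounded symmetric density with a Lebesgue point at the origin. Within this setting we obtain necessary and sufficient conditions for the formula of Xu and Zhou (2015). Under further conditions we also determine the lower tail under alternatives, and the upper tail for unbounded symmetric densities.

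**Keywords:** Symmetry test, kernel density estimator, large deviations, signed kernel, Glivenko–Cantelli class.

**AMS Subject Classification:** 60F10, 62G07, 62G10.

## §1. Introduction and Main Results

Suppose that $X_1,X_2,\ldots$ are independent random vectors in $\mathbb{R}^d$ with a common density $f$. For a Borel function $K$, put

$$f_n(x)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big),\qquad T_n=\sup_{x\in\mathbb{R}^d}|f_n(x)-f_n(-x)|.$$

Throughout the article the bandwidths $a_n>0$ satisfy

$$a_n\to0,\qquad N:=na_n^d\to\infty.\tag{1.1}$$

Large deviations of $f_n$ in the supremum norm were obtained by Louani (1998) and Gao (2003). For the symmetry statistic $T_n$ with $d=1$, see Osmoukhina (2001) and He and Gao (2008); Berrahou (2008) considered delta-sequence estimators. The closest result we know in $\mathbb{R}^d$ is that of Xu and Zhou (2015). With $M=\operatorname{ess\,sup}f$, they proved that for all $\lambda>0$,

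$$\lim_{n\to\infty}\frac1N\log\mathsf{P}(T_n>\lambda)=-\sup_{t\ge0}\Big\{t\lambda-2M\int\big(\cosh(tK(z))-1\big)\,\mathrm{d}z\Big\}.\tag{1.2}$$

Their kernel is nonnegative, integrable and of the form $P(|Az+z_0|)$, where $A$ is a matrix and $P$ has bounded variation. Their density is symmetric, has a bounded derivative, and vanishes at infinity and at the origin. They also require $N/\log a_n^{-1}\to\infty$. These assumptions exclude the normal density, all higher-order kernels and all alternatives.

We find the rate in these cases. It involves two effects that (1.2) does not show. One is the overlap of the two kernel windows near the origin, and the other is the number of locations at which a deviation can occur. We then prove a converse, which identifies the assumptions that (1.2) needs.

A family $\mathscr G$ of functions is said to be of *VC type* $(b,A,v)$ if $|g|\le b$ for all $g\in\mathscr G$ and, for every finitely supported probability $Q$ and $0<\varepsilon\le1$, it contains an $\varepsilon$-net in $L_1(Q)$ with at most $A\varepsilon^{-v}$ elements. We say that $K$ *changes sign* if $\{K>0\}$ and $\{K<0\}$ both have positive measure. Our assumptions are as follows.

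**(B1)** $\|K\|_1>0$ and $|K|\le H$, where $H$ is an integrable Borel function that tends to zero at infinity and whose translates $H(u-\cdot)$ form a family of VC type.

**(B2)** The translates of $K$ form a Glivenko–Cantelli class: for $U_i$ independent and uniform on $[0,1]^d$,

$$\lim_{m\to\infty}\mathsf{E}\sup_{u\in\mathbb{R}^d}\Big|\frac1m\sum_{i=1}^mK(u-U_i)-\mathsf{E}K(u-U_1)\Big|=0.$$

**(B3)** One of the following holds.

- (a) $f$ is uniformly continuous.
- (b) $f$ is bounded, $f$ and $K$ are even, and, if $K$ changes sign, $0$ is a Lebesgue point of $f$.

By Nolan and Pollard (1987, Lemma 22), every kernel of Xu and Zhou with $\|K\|_1>0$ satisfies (B1) and (B2). By the same lemma, (B1) holds for every nonzero Borel kernel with a bounded, integrable, radially nonincreasing majorant. Under (B1), a bracketing argument gives (B2) whenever $K$ is continuous almost everywhere.

Write $F^*(\lambda)=\sup_{t\ge0}\{t\lambda-F(t)\}$, and set

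$$\psi(t)=\int(e^{tK(z)}-1)\,\mathrm{d}z,\qquad \Psi_{p,q}(t)=p\psi(t)+q\psi(-t),$$

$$G_w(z)=K(z)-K(z-w),\qquad \Phi_w(t)=f(0)\int(e^{tG_w(z)}-1)\,\mathrm{d}z.$$

Let $\mathscr S$ be the essential range of $x\mapsto(f(x),f(-x))$, and define

$$J(\lambda)=\inf_{(p,q)\in\mathscr S}\Psi_{p,q}^*(\lambda),\qquad 
J_0(\lambda)=\begin{cases}\inf_{w\in\mathbb{R}^d}\Phi_w^*(\lambda)&\text{if $K$ changes sign;}\\+\infty&\text{otherwise.}\end{cases}$$

If $f$ is symmetric, then $J=\Psi^*_{M,M}$, because $\psi(t)+\psi(-t)\ge0$. This is the rate in (1.2).

**Theorem 1.1** Assume (B1)–(B3), and let $N^{-1}\log n\to\gamma\in[0,\infty]$. Then, for every $\lambda>0$,

$$\lim_{n\to\infty}\frac1N\log\mathsf{P}(T_n>\lambda)=-\min\big\{(J(\lambda)-\gamma)_+,\ J_0(\lambda)\big\}.\tag{1.3}$$

Since $\log n=\log N+d\log a_n^{-1}$, the bandwidth condition of Xu and Zhou is the case $\gamma=0$. For almost sure laws in the regime $0<\gamma<\infty$, see Deheuvels and Mason (1992) and Varron (2012).

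**Theorem 1.2** Assume (B1) and (B3), and let $f$ be symmetric. Then (1.2) holds for every $\lambda>0$ if and only if all three of the following hold:

1. $K$ satisfies (B2);
2. $N/\log a_n^{-1}\to\infty$;
3. $K$ does not change sign, or $f(0)=0$.

If condition 3 fails and $k_\pm=\operatorname{ess\,sup}(\pm K)$, then

$$\lim_{\lambda\to\infty}\frac{J_0(\lambda)}{J(\lambda)}=\frac{\max\{k_+,k_-\}}{k_++k_-}<1.\tag{1.4}$$

Thus either of the assumptions $K\ge0$ and $f(0)=0$ can be dropped, but not both. For an even nonnegative kernel satisfying (B1) and (B2), and $\gamma=0$, formula (1.2) holds for every bounded symmetric density. The role of (B2) parallels that of the law of large numbers in Wu's (1994) theorem for empirical processes at speed $n$.

**Remark 1.1** (i) For higher-order kernels the origin can also matter at small levels. Let $f$ be symmetric with $f(0)=M$, as for a centered normal density. Suppose that $\int z_1K=\int z_1^2K=0$, with both integrals absolutely convergent. The continuous function $r(w)=\int K(z)K(z-w)\mathrm{d}z$ has $r(0)>0$ and $\int w_1^2r(w)\mathrm{d}w=0$, so $r(w)<0$ for some $w$. As $\lambda\downarrow0$, Taylor's formula gives

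$$\Phi_w^*(\lambda)\sim\frac{\lambda^2}{4M(r(0)-r(w))},\qquad J(\lambda)\sim\frac{\lambda^2}{4Mr(0)}.$$

Hence $J_0(\lambda)<J(\lambda)$ for all small $\lambda$.

(ii) Condition (B2) does not follow from (B1). Let $K$ be the indicator of an open dense subset of $(0,2)^d$ of measure $1/2$. A finite intersection of open dense sets is nonempty, so some $u\in(1,2)^d$ has $K(u-U_i)=1$ for all $i\le m$.

(iii) Evenness of $K$ cannot be removed from (B3)(b). If $f$ is uniform on $[-1,1]$ and $K=1_{[0,1]}$, then $f_n(1)-f_n(-1)\to1/2$ in probability.

The next result gives the probability of an error of the second kind, whose speed is $n$. Write $\check f(x)=f(-x)$ and suppose that $\int(f\check f)^{1/2}>0$. For $\lambda>0$ define

$$\Delta=\max\{-\lambda,\min\{\lambda,c(f-\check f)\}\},\qquad h_\lambda=\tfrac12\Big(\Delta+\sqrt{\Delta^2+4c^2f\check f}\,\Big),\tag{1.5}$$

where $c>0$ is the unique constant for which $\int h_\lambda=1$.

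**Theorem 1.3** Assume (B1), (B2), (B3)(a), $\int K=1$, $\int(f\check f)^{1/2}>0$ and $N/\log a_n^{-1}\to\infty$. Then, for $0<\lambda<\|f-\check f\|_\infty$,

$$\lim_{n\to\infty}\frac1n\log\mathsf{P}(T_n\le\lambda)=-L(\lambda),\qquad L(\lambda)=\int h_\lambda\log\frac{h_\lambda}{f}\in(0,\infty).$$

For unbounded densities the upper tail has a speed slower than $N$, and the rate is quadratic.

**Theorem 1.4** Let $K$ be even with $0<\|K\|_1<\infty$, and let its translates be of VC type. Let $f$ be symmetric and not essentially bounded, and put $s_n^2=\sup_x\mathsf{Var}(f_n(x)-f_n(-x))$. Then $Ns_n^2\to\infty$. If also $s_n^2\log n\to0$, then for every $\lambda>0$,

$$\lim_{n\to\infty}s_n^2\log\mathsf{P}(T_n>\lambda)=-\lambda^2/2.$$

The condition $s_n^2\log n\to0$ holds, for example, when $na_n^{2d}/\log n\to\infty$.

## §2. Large Deviations

We write $a=a_n$ and

$$g_x(y)=K\Big(\frac{x-y}a\Big)-K\Big(\frac{-x-y}a\Big),\qquad S_x=\sum_{i=1}^ng_x(X_i).$$

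Since $g_{-x}=-g_x$, we have $NT_n=\sup_xS_x$. All families below are jointly Borel in the argument and a Euclidean parameter. Their suprema are therefore universally measurable, and we use completed probability measures.

Let $\sigma_1,\sigma_2,\ldots$ be independent symmetric signs, independent of all other variables. By the symmetrization inequalities (van der Vaart and Wellner, 1996, Lemmas 2.3.1 and 2.3.6), for bounded $K$ condition (B2) is equivalent to

$$\mathscr R(m):=\mathsf{E}\sup_u\Big|\sum_{i=1}^m\sigma_iK(u-U_i)\Big|=o(m).\tag{2.1}$$

As in Gao (2003) and Xu and Zhou (2015), the upper bound combines a pointwise estimate with a discretization. The first lemma is the inequality of Boucheron, Lugosi and Massart (2000) for self-bounding functions, applied to a supremum of nonnegative sums.

**Lemma 2.1** Let the functions in $\mathscr G$ take values in $[0,b]$. Put $Z=\sup_{g\in\mathscr G}\sum_{i\le n}g(X_i)$ and $c_t=(e^{bt}-1)/b$. Then $\log\mathsf{E}e^{tZ}\le c_t\mathsf{E}Z$ for $t>0$.

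Markov's inequality applied to $e^{tZ}-1$ then gives

$$\mathsf{P}(Z>s)\le\frac{c_t\,\mathsf{E}Z\;e^{c_t\mathsf{E}Z}}{e^{ts}-1},\qquad s,t>0.\tag{2.2}$$

The next lemma uses Devroye's (1982) device of enlarging the sample to size $n^2$.

**Lemma 2.2** Let $\mathscr G$ be of VC type $(b,A,v)$, and put $S(g)=\sum_{i\le n}g(X_i)$. There is a constant $C$, depending only on $b$ and $A$, such that

$$\mathsf{E}\sup_{g\in\mathscr G}e^{S(g)}\le Cn^{6v}\sup_{g\in\mathscr G}\mathsf{E}e^{S(g)}.$$

**Proof** Put $m=n^2$, $B=e^b$, $D=An^{3v}$ and $\rho=\sup_g\mathsf{E}e^{g(X_1)}\ge1/B$. Given $X_1,\ldots,X_m$, take an $n^{-3}$-net for their empirical measure with at most $D$ elements. It approximates every $g$ within $1/n$ at each of these $m$ points.

Draw $I_1,\ldots,I_n$ independently and uniformly from $\{1,\ldots,m\}$. With probability at least $1/2$ they are distinct, and conditionally on this event $(X_{I_i})_{i\le n}$ has the law of $(X_i)_{i\le n}$. Passing to the net and averaging over the indices, we get

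$$\mathsf{E}\sup_ge^{S(g)}\le2\mathsf{E}\sup_g\prod_{i\le n}e^{g(X_{I_i})}\le2eD\,\mathsf{E}\sup_g\Big(\frac1m\sum_{j\le m}e^{g(X_j)}\Big)^n\le2eD\rho^n\,\mathsf{E}e^{nBW},$$

where $W=\sup_g|m^{-1}\sum_{j\le m}e^{g(X_j)}-\mathsf{E}e^{g(X_1)}|$. Symmetrization, the same net and $\cosh u\le e^{u^2/2}$ yield

$$\mathsf{E}e^{nBW}\le\mathsf{E}\exp\Big\{\frac{2B}n\sup_g\Big|\sum_{j\le m}\sigma_je^{g(X_j)}\Big|\Big\}\le2D\exp\{2B^2+2B^4\}.$$

Since $\rho^n=\sup_g\mathsf{E}e^{S(g)}$, the lemma follows. □

Both $\Phi_w$ and $\Psi_{p,q}$ have the form considered next. For $\Psi_{p,q}$, use the functions $K$ and $-K$ on two copies of $\mathbb{R}^d$.

**Lemma 2.3** Let $F(t)=\int(e^{tG}-1)\mathrm{d}\nu$, where $G$ is bounded and $\nu$-integrable, and let $k=\operatorname{ess\,sup}G$.

(i) If $k_1>0$ and $k_1\ge k$, then $F^*(\lambda)\ge k_1^{-1}\lambda(\log\lambda-\|G\|_{L_1(\nu)})$ for $\lambda\ge1$.

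(ii) If $k>0$, then $F^*$ is finite and continuous, and $F^*(\lambda)\sim k^{-1}\lambda\log\lambda$ as $\lambda\to\infty$.

(iii) If $N^{-1}\log\mathsf{E}e^{tW_n}\to F(t)$ for all real $t$, then $N^{-1}\log\mathsf{P}(W_n>N\lambda)\to-F^*(\lambda)$ for all $\lambda>0$.

**Proof** By convexity, $F(t)\le k_1^{-1}\|G\|_{L_1(\nu)}e^{k_1t}$ for $t\ge0$. Taking $t=k_1^{-1}\log\lambda$ proves (i).

For $0<k'<k$ and $t\ge0$,

$$F(t)\ge\nu(G>k')(e^{k't}-1)-t\|G\|_{L_1(\nu)}.$$

So the convex function $F^*$ is finite on $\mathbb{R}$, hence continuous, and $F^*(\lambda)\le(1+o(1))\lambda\log\lambda/k'$. Together with (i), this proves (ii).

The upper bound in (iii) is Markov's inequality. If $k\le0$, then $F^*(\lambda)=\infty$ and nothing more is needed. Let $k>0$. Since $F$ is finite and differentiable on $\mathbb{R}$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives the lower bound $-\inf_{y>\lambda}\sup_{t\in\mathbb{R}}\{ty-F(t)\}$. If $\lambda<F'(0)$, this infimum and $F^*(\lambda)$ are both zero. Otherwise it equals $\inf_{y>\lambda}F^*(y)=F^*(\lambda)$, by (ii). □

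**Proposition 2.1** Assume (B1) and (B3). Let $\lambda_n\to\lambda>0$ and $x_n\in\mathbb{R}^d$. Then

$$\limsup_{n\to\infty}\frac1N\log\mathsf{P}(S_{x_n}>N\lambda_n)\le-\min\{J(\lambda),J_0(\lambda)\}.\tag{2.3}$$

If $|x_n|/a\to\infty$, the right side may be replaced by $-J(\lambda)$. If $K$ changes sign, then for every $w\in\mathbb{R}^d$,

$$\lim_{n\to\infty}\frac1N\log\mathsf{P}(S_{aw/2}>N\lambda)=-\Phi_w^*(\lambda).\tag{2.4}$$

**Proof** Put

$$\Lambda_n(t,x)=\frac1N\log\mathsf{E}e^{tS_x}=a^{-d}\log\mathsf{E}e^{tg_x(X_1)},\qquad V_n(t,x)=\int(e^{tK(z)}-1)f(x-az)\,\mathrm{d}z.$$

Fix real numbers $t_1,\ldots,t_l$. We claim that, for points $y_j=y_j(n)$ with $\min_{j\ne j'}|y_j-y_{j'}|/a\to\infty$,

$$a^{-d}\log\mathsf{E}\exp\Big\{\sum_{j\le l}t_jK\Big(\frac{y_j-X_1}a\Big)\Big\}=\sum_{j\le l}V_n(t_j,y_j)+o(1).\tag{2.5}$$

Indeed, the variables $\xi_j=\exp\{t_jK((y_j-X_1)/a)\}-1$ are bounded, and $\mathsf{E}\xi_j=a^dV_n(t_j,y_j)=O(a^d)$. For $j\ne j'$,

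$$\mathsf{E}|\xi_j\xi_{j'}|\le CMa^d\int\Big|K(z)K\Big(z-\frac{y_j-y_{j'}}a\Big)\Big|\mathrm{d}z=o(a^d),$$

because $K\in L_2$. Expanding $\prod_j(1+\xi_j)$ proves (2.5).

It follows that, if $|x_n|/a\to\infty$,

$$\Lambda_n(t,x_n)\le V_n(t,x_n)+V_n(-t,-x_n)+o(1).\tag{2.6}$$

If $K$ does not change sign, (2.6) holds for every sequence $x_n$, because then the cross term $\xi_1\xi_2$ is nonpositive.

Suppose that (2.6) holds. Under (B3)(a), $V_n(t,x)=f(x)\psi(t)+o(1)$ uniformly in $x$, and every subsequence has a further subsequence along which $(f(x_n),f(-x_n))$ converges to some $(p,q)\in\mathscr S$. Under (B3)(b), evenness gives

$$V_n(t,x)+V_n(-t,-x)=2\int\big(\cosh(tK(z))-1\big)f(x-az)\,\mathrm{d}z\le\Psi_{M,M}(t),$$

and we take $(p,q)=(M,M)\in\mathscr S$. In either case $\limsup\Lambda_n(t,x_n)\le\Psi_{p,q}(t)$ for every $t$ along the subsequence. Markov's inequality gives the bound $-\Psi_{p,q}^*(\lambda)\le-J(\lambda)$.

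After passing to subsequences, the only case left is that $K$ changes sign and $w_n=2x_n/a\to w$. We have

$$a^{-d}\,\mathsf{E}\big(e^{tg_{x_n}(X_1)}-1\big)=\int(e^{tG_{w_n}(z)}-1)f\big(a(w_n/2-z)\big)\,\mathrm{d}z.$$

The first factor of the integrand converges in $L_1$ to $e^{tG_w}-1$. The second is bounded and converges to $f(0)$ locally in $L_1$, since $0$ is a Lebesgue point. Hence $\Lambda_n(t,x_n)\to\Phi_w(t)$ for all real $t$. Markov's inequality completes the proof of (2.3), and Lemma 2.3(iii) gives (2.4). □

We now control the oscillation between neighboring points. Let $Y_i=X_i/a$ and

$$\Omega_n=\sup_{|u-u'|\le\sqrt d/N}\ \sum_{i=1}^n|K(u-Y_i)-K(u'-Y_i)|.$$

**Lemma 2.4** Assume (B1), (B2), $M<\infty$ and $N^{-1}\log n\to\gamma<\infty$. Then, for every $\varepsilon>0$,

$$\lim_{n\to\infty}\frac1N\log\mathsf{P}(\Omega_n>\varepsilon N)=-\infty.$$

**Proof** Let $b=2\sup H$. For $j\in\mathbb{Z}^d$, define $Z_j$ like $\Omega_n$, but sum only over the indices with $Y_i\in j+[0,1)^d$. Let $H_R(z)=H(z)1_{\{|z|>R\}}$. A ball of radius $R+1$ meets at most $(2R+4)^d$ of these cubes. Hence, for large $n$,

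$$\Omega_n\le(2R+4)^d\sup_jZ_j+2\sup_u\sum_{i\le n}H_R(u-Y_i).\tag{2.7}$$

Consider the first term. The density of $Y_i$ is at most $Ma^d$, and adding points to a cube can only increase $Z_j$. Thus $Z_j$ is stochastically dominated by the same supremum formed with $\tau$ independent uniform points of the cube, where $\tau$ is binomial with parameters $n$ and $Ma^d$.

Put $\omega_n=\sup_{|w|\le\sqrt d/N}\|G_w\|_1$, which tends to zero. For $m$ uniform points, the expected supremum is at most $m\omega_n+8\mathscr R(m)$. Here one factor $2$ comes from symmetrization, one from removing the absolute values by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), and one from separating $u$ and $u'$. By (2.1),

$$\sup_j\mathsf{E}Z_j\le MN\omega_n+8\mathsf{E}\mathscr R(\tau)=o(N).$$

Also $\sum_j\mathsf{E}Z_j\le bn$. For all $\delta,t>0$, inequality (2.2) therefore gives

$$\sum_j\mathsf{P}(Z_j>\delta N)\le\frac{c_t\,bn\,e^{o(N)}}{e^{t\delta N}-1}.$$

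Since $\log n=O(N)$ and $t$ is arbitrary, $N^{-1}\log\mathsf{P}(\sup_jZ_j>\delta N)\to-\infty$.

For the second term, fix $t>0$ and choose $R$ with $c_tM\|H_R\|_1\le1$. Then $\mathsf{E}\exp\{t\sum_iH_R(u-Y_i)\}\le e^N$ for every $u$. Each function $tH_R(u-\cdot)$ is the product of $tH(u-\cdot)$ and the indicator of the complement of a ball. So these functions form a family of VC type whose exponent $v$ depends neither on $t$ nor on $R$. Lemma 2.2, applied to the $Y_i$, gives

$$\mathsf{P}\Big(\sup_u\sum_iH_R(u-Y_i)>\varepsilon N/4\Big)\le C_tn^{6v}e^{N-t\varepsilon N/4}.$$

By (2.7), $\limsup N^{-1}\log\mathsf{P}(\Omega_n>\varepsilon N)\le6v\gamma+1-t\varepsilon/4$. Let $t\to\infty$. □

The next lemma counts the locations at which a deviation can occur.

**Lemma 2.5** Assume (B1), $M<\infty$ and $N^{-1}\log n\to\gamma\in[0,\infty]$. Then, for every $\lambda>0$, $J(\lambda)$ is finite and

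$$\liminf_{n\to\infty}\frac1N\log\mathsf{P}(T_n>\lambda)\ge-(J(\lambda)-\gamma)_+.$$

**Proof** The set $\mathscr S$ contains a point with $p>0$ and a point with $q>0$. As $\|K\|_1>0$, Lemma 2.3(ii) shows that $J(\lambda)<\infty$. Fix $(p,q)\in\mathscr S$ with $\ell=\Psi_{p,q}^*(\lambda)<\infty$.

The functions $e_n(x)=\int|K(z)|\,|f(x-az)-f(x)|\mathrm{d}z$ tend to zero in $L_1$. By the definition of $\mathscr S$, for each $\eta>0$ the measure of

$$E_n(\eta)=\{x:|f(x)-p|+|f(-x)-q|+e_n(x)+e_n(-x)<\eta\}$$

is bounded away from zero for large $n$. Let $r_n=\min\{N,\log a^{-1}\}\to\infty$. Choose $\eta_n\to0$ so slowly that $E_n(\eta_n)$ has measure at least $1/r_n$ for large $n$.

Put $m_n=\lfloor a^{-d}r_n^{-d-2}\rfloor$, so that $m_n\to\infty$ and $N^{-1}\log m_n\to\gamma$. Select, one point at a time, a set $\Gamma_n\subset E_n(\eta_n)$ of $m_n$ points such that the $2m_n$ points $\pm x$, $x\in\Gamma_n$, are at mutual distances at least $r_na$. This is possible because at each step the excluded set has measure $O(m_nr_n^da^d)=O(r_n^{-2})$.

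Uniformly in $x\in\Gamma_n$, we have $V_n(t,x)\to p\psi(t)$ and $V_n(-t,-x)\to q\psi(-t)$. By (2.5), along any sequences of distinct points $x,x'\in\Gamma_n$,

$$\frac1N\log\mathsf{E}e^{tS_x}\to\Psi_{p,q}(t),\qquad\frac1N\log\mathsf{E}e^{t(S_x+S_{x'})}\to2\Psi_{p,q}(t).$$

Let $A_x=\{S_x>N\lambda\}$. Lemma 2.3(iii) and Markov's inequality give

$$\mathsf{P}(A_x)=e^{-N\ell+o(N)},\qquad\mathsf{P}(A_x\cap A_{x'})\le e^{-2N\ell+o(N)}.$$

These estimates are uniform, since the sequences were arbitrary. With $u_n=m_ne^{-N\ell}$, the Cauchy–Schwarz inequality yields

$$\mathsf{P}(T_n>\lambda)\ge\frac{\big(\sum_x\mathsf{P}(A_x)\big)^2}{\sum_{x,x'}\mathsf{P}(A_x\cap A_{x'})}\ge e^{-o(N)}\frac{u_n}{1+u_n}=e^{-N(\ell-\gamma)_+-o(N)}.$$

Now optimize over $(p,q)$. □

The last lemma recovers (B2) from the behavior of $T_n$.

**Lemma 2.6** Assume (B1). If $T_n\to0$ in probability, then (B2) holds.

**Proof** Take a Lebesgue point $x_0\ne0$ of $f$ with $f(x_0)>0$, and an independent copy $(X_i')$ of $(X_i)$. Call an index $i\ge1$ *good* if

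$$X_i\in x_0+a[0,1]^d,\qquad|X_i'-x_0|>2\sqrt a,\qquad|X_i'+x_0|>2\sqrt a.$$

This event has probability $(1+o(1))f(x_0)a^d$. Let $I$ consist of the first $m_n=\lfloor f(x_0)N/2\rfloor$ good indices. Then $I\subset\{1,\ldots,n\}$ with probability tending to one. The variables $W_i=(X_i-x_0)/a$, $i\in I$, are independent and identically distributed, and their law tends to the uniform law on $[0,1]^d$ in total variation.

Put $D_i(x)=g_x(X_i)-g_x(X_i')$. These processes are independent and symmetric, so the hypothesis implies

$$\sup_x\Big|\sum_{i\le n}\sigma_iD_i(x)\Big|=o_{\mathsf{P}}(N).$$

Reversing the signs outside $I$ does not change the law of this sum. When $I\subset\{1,\ldots,n\}$, the average of the two sums is the sum over $I$. Hence $\sup_x|\sum_{i\in I}\sigma_iD_i(x)|=o_{\mathsf{P}}(m_n)$.

Since $K$ tends to zero at infinity, we have $D_i(x_0+au)=K(u-W_i)+o(1)$ uniformly in $i\in I$ and $|u|\le a^{-1/2}$. For the same reason, $K(u-W_i)=o(1)$ uniformly in $i\in I$ and $|u|>a^{-1/2}$. Therefore

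$$\frac1{m_n}\sup_u\Big|\sum_{i\in I}\sigma_iK(u-W_i)\Big|\to0$$

in probability, and by boundedness also in mean.

We can couple the $W_i$ with independent uniform variables so that the expected number of disagreements is $o(m_n)$. It follows that $\mathscr R(m_n)=o(m_n)$. The sequence $\mathscr R$ is subadditive, so $\lim_m\mathscr R(m)/m=\inf_m\mathscr R(m)/m=0$. This is (2.1). □

**Proof of Theorem 1.1** The lower bound follows from Lemma 2.5 and (2.4). The upper bound is trivial if $\gamma=\infty$, so let $\gamma<\infty$.

By Lemma 2.4 there are $\delta_n\to0$ with $N^{-1}\log\mathsf{P}(\Omega_n>\delta_nN)\to-\infty$. Put $\lambda_n=\lambda-2\delta_n$.

We have $\int\mathsf{E}|g_x(X_1)|\mathrm{d}x\le2a^d\|K\|_1$. Averaging over shifts, we find a translate $\mathscr L_n$ of the lattice $(a/N)\mathbb{Z}^d$ such that

$$\sum_{x\in\mathscr L_n}\mathsf{E}|g_x(X_1)|\le2\|K\|_1N^d.\tag{2.8}$$

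Since $NT_n\le\sup_{x\in\mathscr L_n}S_x+2\Omega_n$, it suffices to bound $\sum_{x\in\mathscr L_n}\mathsf{P}(S_x>N\lambda_n)$. We divide the lattice points into three groups.

The first group consists of the points with $n\mathsf{E}|g_x(X_1)|\le1$. Apply (2.2) to $\sum_i|g_x(X_i)|$ and use (2.8). The total contribution is at most $C_tnN^d/(e^{tN\lambda_n}-1)$ for every $t>0$, so its exponential rate is $-\infty$.

The second group consists of the remaining points with $|x|>Na$. By (2.8) there are at most $2\|K\|_1nN^d=e^{N\gamma+o(N)}$ of them. Apply Proposition 2.1 to a point of this group with the largest probability. The total contribution is at most $e^{-N(J(\lambda)-\gamma)+o(N)}$.

The third group lies in $\{|x|\le Na\}$ and has $O(N^{2d})$ points. By (2.3) it contributes at most $e^{-N\min\{J(\lambda),J_0(\lambda)\}+o(N)}$.

These three bounds, together with $\mathsf{P}(T_n>\lambda)\le1$, prove (1.3). □

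**Proof of Theorem 1.2** We first prove (1.4). Suppose that $k_+$, $k_-$ and $f(0)$ are positive. By Lemma 2.3(ii),

$$J(\lambda)=\Psi_{M,M}^*(\lambda)\sim\frac{\lambda\log\lambda}{\max\{k_+,k_-\}}.$$

For every $w$ we have $G_w\le k_++k_-$ almost everywhere and $\|G_w\|_1\le2\|K\|_1$. Lemma 2.3(i) gives

$$J_0(\lambda)\ge\frac{\lambda(\log\lambda-2f(0)\|K\|_1)}{k_++k_-},\qquad\lambda\ge1.$$

For small $\varepsilon>0$, the sets $E_\pm=\{\pm K>k_\pm-\varepsilon\}$ have positive measure. By Fubini's theorem, so does $E_+\cap(w+E_-)$ for some $w$. For this $w$ we have $\operatorname{ess\,sup}G_w\ge k_++k_--2\varepsilon$. Applying Lemma 2.3(ii) and letting $\varepsilon\to0$, we get $J_0(\lambda)\sim\lambda\log\lambda/(k_++k_-)$. This proves (1.4).

If conditions 1–3 hold, then $\gamma=0$ and $J_0=\infty$, so (1.3) reduces to (1.2).

Conversely, assume (1.2) for all $\lambda>0$. Since $\Psi_{M,M}(t)=O(t^2)$ near zero, we have $0<J(\lambda)<\infty$. Thus $T_n\to0$ in probability, and Lemma 2.6 gives condition 1.

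The proof of Theorem 1.1 applies along any subsequence on which $N^{-1}\log n$ has a limit $\gamma\in[0,\infty]$. For each such limit,

$$\min\{(J(\lambda)-\gamma)_+,J_0(\lambda)\}=J(\lambda)\qquad\text{for all }\lambda>0.$$

This forces $\gamma=0$, which gives condition 2. It also forces $J_0\ge J$, which gives condition 3 by (1.4). □

**Proof of Theorem 1.3** We identify $h_\lambda$ as an entropy projection in the sense of Csiszár (1975), and then change the measure.

Since $\Delta$ is odd, $\int h_\lambda=\frac12\int(\Delta^2+4c^2f\check f)^{1/2}$. This is a continuous, strictly increasing function of $c$ that lies between $c\int(f\check f)^{1/2}$ and $c$. So the normalizing constant exists and is unique. Write $h=h_\lambda$. From (1.5),

$$h-\check h=\Delta,\qquad h\check h=c^2f\check f.\tag{2.9}$$

A uniformly continuous density vanishes at infinity, so $B=\{c(f-\check f)\ge\lambda\}$ is compact. It is disjoint from $-B$. We have $\lambda\le h\le cf$ on $B$, and $h=cf$ wherever $c|f-\check f|\le\lambda$.

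Define $\theta=\log(cf/h)$ on $B$, $\theta(x)=-\theta(-x)$ on $-B$, and $\theta=0$ elsewhere. Then $\theta$ is odd, continuous and compactly supported. By (2.9),

$$h=cfe^{-\theta},\qquad\int\theta h=\frac12\int\theta\Delta=\frac\lambda2\|\theta\|_1,\qquad L(\lambda)=\log c-\frac\lambda2\|\theta\|_1.$$

Every integrable $g$ with $|g-\check g|\le\lambda$ satisfies

$$\int\theta g=\frac12\int\theta(g-\check g)\le\frac\lambda2\|\theta\|_1.\tag{2.10}$$

If $g$ is also a density, then

$$\int g\log\frac gf=\int g\log\frac gh+\log c-\int\theta g\ge L(\lambda).$$

Thus, for every $\lambda>0$, $L(\lambda)$ is the least relative entropy with respect to $f$ among densities with $|g-\check g|\le\lambda$. It follows that $L$ is finite and convex on $(0,\infty)$, hence continuous. For $\lambda<\|f-\check f\|_\infty$ we have $h\ne f$, so $L(\lambda)>0$.

For the upper bound, note that $\int K=1$ and the uniform continuity of $\theta$ give

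$$\int\theta f_n=\frac1n\sum_{i\le n}\int\theta(X_i+az)K(z)\,\mathrm{d}z=\frac1n\sum_{i\le n}\theta(X_i)+o(1),$$

uniformly over samples. By (2.10), the event $T_n\le\lambda$ implies $\sum_i\theta(X_i)\le n\lambda\|\theta\|_1/2+o(n)$. Since $\mathsf{E}e^{-\theta(X_1)}=1/c$, Markov's inequality gives $\mathsf{P}(T_n\le\lambda)\le e^{-nL(\lambda)+o(n)}$.

For the lower bound, fix $0<\lambda'<\lambda$. Let $\mathsf{Q}$ be the law under which the $X_i$ are independent with the uniformly continuous density $h_{\lambda'}$. For this density and $0\le t\le1$,

$$\Psi_{p,q}(t)\le t\lambda'+Ct^2,\qquad\Phi_w(t)\le Ct^2,$$

uniformly in $(p,q)\in\mathscr S$ and $w$. Both of its rates are therefore positive at $\lambda$, and Theorem 1.1 gives $\mathsf{Q}(T_n\le\lambda)\to1$. By the law of large numbers, $n^{-1}\sum_i\log(h_{\lambda'}/f)(X_i)\to L(\lambda')$ under $\mathsf{Q}$. Hence, for every $\varepsilon>0$,

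$$\mathsf{P}(T_n\le\lambda)\ge(1-o(1))\,e^{-n(L(\lambda')+\varepsilon)}.$$

Let $\varepsilon\downarrow0$ and $\lambda'\uparrow\lambda$. □

**Proof of Theorem 1.4** As $K$ is even, $g_x(-y)=-g_x(y)$, so $g_x(X_1)$ is a symmetric random variable. Put

$$v_n=Ns_n^2=a^{-d}\sup_x\mathsf{E}g_x(X_1)^2.$$

Given $M'>0$, take a density point $x\ne0$ of the set $\{f>M'\}$. For every $R$,

$$v_n\ge M'\int_{|z|\le R}G_{2x/a}(z)^2\,1_{\{f(x-az)>M'\}}\,\mathrm{d}z\longrightarrow M'\int_{|z|\le R}K(z)^2\,\mathrm{d}z.$$

Since $M'$ and $R$ are arbitrary, $v_n\to\infty$.

For symmetric variables $\xi$ with a common bound, $\log\mathsf{E}e^{u\xi}=(1+O(u^2))u^2\mathsf{E}\xi^2/2$ uniformly as $u\to0$. Thus, for each real $t$ and uniformly in $x$,

$$s_n^2\log\mathsf{E}e^{tS_x/v_n}=(1+o(1))\,\frac{t^2}2\cdot\frac{\mathsf{E}g_x(X_1)^2}{\sup_y\mathsf{E}g_y(X_1)^2}.\tag{2.11}$$

Choose $x_n$ along which the last ratio tends to one. The Gärtner–Ellis theorem for $S_{x_n}/N$, with speed $s_n^{-2}$, gives the lower bound $-\lambda^2/2$.

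For large $n$, the families $\{\lambda g_x/v_n:x\in\mathbb{R}^d\}$ are of VC type with characteristics $(b,A,v)$ independent of $n$. Lemma 2.2 and (2.11) give

$$\mathsf{P}(T_n>\lambda)\le e^{-\lambda^2/s_n^2}\,\mathsf{E}\sup_xe^{\lambda S_x/v_n}\le Cn^{6v}\exp\Big\{-\frac{(1+o(1))\lambda^2}{2s_n^2}\Big\}.$$

Since $s_n^2\log n\to0$, this is the matching upper bound. □
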